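# Resonance Limits Averaged Frank-Wolfe: Exact Worst-Case Rates for Nondegenerate Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Sun proposed a Frank-Wolfe method that moves with step size $c/(c+k)$ toward a running average of its oracle outputs, formed with weights $(c/(c+k))^p$. They state a local rate of $O(k^{-3p/2})$, and in experiments the duality gap approaches $k^{-3/2}$. We determine how far these rates can be improved for least squares over a polytope with strict complementarity. For $0<p\le1$ and $c>1$, the gap is $O(1/k)$ and the squared discretization term is $O(k^{-p})$. If $c>2$, the objective error is $O(1/k^2)$. Our main result is that all three exponents are sharp. For every $0<p\le1$ and $c>1+p/2$, we construct a fixed strongly convex instance, free of oracle ties, that attains them on at least half of the late iterations. Averaging therefore gives no worst-case acceleration over the vanilla method on this class. The cause is a resonance between the oscillation of the iterates and the iteration counter.

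## 1 Introduction

The Frank-Wolfe (FW) method minimizes a smooth convex function $f$ over a compact convex set $\mathcal D$ by stepping toward an atom returned by a linear minimization oracle (LMO). Chen and Sun (2022, 2023) replace that atom by an average:

$$
\begin{aligned}
s_k&\in\operatorname*{argmin}_{s\in\mathcal D}\nabla f(x_k)^Ts,\\
\bar s_k&=(1-\beta_k)\bar s_{k-1}+\beta_ks_k,\\
x_{k+1}&=(1-\gamma_k)x_k+\gamma_k\bar s_k,
\end{aligned}
\qquad \gamma_k=\frac c{c+k},\quad\beta_k=\gamma_k^p.
\tag{AvgFW}
$$

Their aim is to make the *discretization term* $\|\bar s_k-x_k\|$ decay, and so to speed up convergence. For strongly convex $f$, $p<1$ and $c\ge1+3p/2$, they state an error bound of $O(k^{-3p/2})$ once the optimal face is identified. In practice they favor $p=1$. On least squares over an $\ell_1$ ball, they observe that the duality gap

$$\operatorname{gap}(x)=\max_{s\in\mathcal D}\nabla f(x)^T(x-s)$$

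decays almost like $k^{-3/2}$, against $1/k$ for FW.

These statements are asymptotic, with constants that depend on the problem. A lower bound against them must therefore keep one fixed problem slow forever. We construct such problems and prove matching upper bounds.

### 1.1 Assumptions and contributions

**Assumptions.** Throughout, $\mathcal D$ is a polytope and $f(x)=\frac12\|Ax-z\|^2$, up to an additive constant. Norms are Euclidean. We call the problem *nondegenerate* if some minimizer $x^*$ lies in the relative interior of the face

$$\mathcal S(x^*)=\operatorname*{argmin}_{s\in\mathcal D}\nabla f(x^*)^Ts.$$

This is strict complementarity.

**Contributions.** For nondegenerate problems, with $0<p\le1$ and $c>1+p/2$, we obtain the following worst-case orders.

| Quantity | Chen and Sun | This work (upper and lower bound) |
|---|---|---|
| $f(x_k)-f^*$ | $O(k^{-3p/2})$, stated for $p<1$ | $k^{-2}$ (upper bound needs $c>2$) |
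| $\operatorname{gap}(x_k)$ | near $k^{-3/2}$, observed | $k^{-1}$ |
| $\lVert A(\bar s_k-x_k)\rVert^2$ | $O(k^{1-3p/2})$, stated for $p<1$ | $k^{-p}$ |

The lower bounds cover all parameters allowed in their local theorem. They also cover the choice $p=1$, $c=2$ used in the experiments of Chen and Sun (2023). Our proofs do not use their theorems.

### 1.2 Related works

**Local rates for FW.** For strongly convex objectives on polytopes with strict complementarity, vanilla FW with suitable predetermined steps has error $O(1/k^2)$ (Bach, 2021; Wirth et al., 2023). Its distance to the minimizer, and hence its gap, is then $O(1/k)$. This is the benchmark that averaging would have to beat.

**Lower bounds.** The bound of Canon and Cullum (1968) concerns line search. The sparsity bound of Jaggi (2013) applies to AvgFW, but only while the iteration count is below the dimension. Halbey et al. (2026) and Grimmer and Liu (2026) treat strongly convex sets. None of these limits the asymptotic rate of AvgFW on a fixed polytope.

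**Momentum.** Goujaud et al. (2023) construct cycles for the heavy-ball method, and O'Donoghue (2026) does so for heavy-ball FW. Both use constant steps and nonquadratic functions. Here the steps vanish, the objective is quadratic, and the method converges. Our upper bounds use a kinetic-plus-potential energy of the kind found in Hamiltonian descent (O'Donoghue and Maddison, 2019).

**Resonance.** Orbits that gain energy by staying in phase with periodic kicks are known as accelerator modes (Chirikov, 1979). For discontinuous forces, see Arnold and Zharnitsky (2015) and Alwani and Vivaldi (2018). The latter find escaping orbits in a lattice version of recursion (3) below. We borrow this mechanism. What is new is a polytope whose LMO sustains it against the time-varying damping in AvgFW.

## 2 The problem with averaged Frank-Wolfe

Write $\Delta_+v_k=v_{k+1}-v_k$ and $\Delta_-v_k=v_k-v_{k-1}$. Eliminating $\bar s_k$ from (AvgFW) gives

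$$\Delta_+x_k=\theta_k\Delta_-x_k+h_k(s_k-x_k),\qquad h_k=\beta_k\gamma_k,\quad\theta_k=(1-\beta_k)\frac{k-1}{k+c}.$$

For the rescaled iterate $y_k=x_k/h_{k-1}$, this reads exactly

$$\mathcal Ly_k:=\Delta_-(\Delta_+y_k+b_ky_k)+d_ky_k=s_k,\tag{1}$$

where

$$b_k=1-\theta_{k+1}\frac{h_{k-1}}{h_{k+1}},\qquad d_k=h_{k-1}\Big(1+\Delta_-\Delta_+\frac1{h_k}-\Delta_+\frac{1-\theta_k}{h_k}\Big).$$

Here $1/h_k$ is a multiple of $(k+c)^{1+p}$, and $(1-\theta_k)/h_k$ is a linear combination of $k+c$, $(k+c)^p$ and $1$. Consequently

$$b_k=\beta_k+O(1/k),\quad\Delta_+b_k=O(\beta_k/k),\quad d_k=O(\beta_k/k),\quad\Delta_+d_k=O(\beta_k/k^2).\tag{2}$$

The rest of this section is motivation. Take $f(x)=x^2/2$ on $[-1,1]$ and ignore the small coefficients $b_k,d_k$. Then (1) becomes

$$Y_{k+1}-2Y_k+Y_{k-1}\in-\operatorname{sign}(Y_k),\qquad\operatorname{sign}(0)=[-1,1].\tag{3}$$

One solution consists of alternating parabolic arcs $\pm j(N-j)/2$, $0\le j\le N$. Each arc ends exactly at zero. There, the atom $0$ starts another arc of length $N$. An atom of size $1/2$ in the direction of motion starts an arc of length $N+1$.

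Damping displaces an arc by about $\beta_kN^3$, while a step near zero has length about $N/2$. So arcs can grow until $N^2\approx1/\beta_k$. At that point $|x_k|\approx h_kN^2\approx1/k$.

It remains to make an exact LMO, without ties, supply the right atom at the end of every arc.

## 3 A resonant polytope

We add coordinates that act as a clock. Let $m$ be a large even integer, and set

$$M=\begin{cases}1,&p<1,\\ m,&p=1,\end{cases}\qquad q=mM.$$

Index the standard basis of $\mathbb R^q$ modulo $q$, and put $a_i=e_{i+1}-2e_i+e_{i-1}$. Let $\mathcal F\subset\mathbb R\times\mathbb R^q$ be the convex hull of

- the two points $(\pm1,0)$;
- the points $(0,a_i)$, omitting those with $m\mid i$ when $p=1$;
- the points $(\frac12,a_i)$ with $m\mid i$.

For a number $\varepsilon\in[0.0099,0.01]$, define

$$f_0(\xi,u)=\tfrac12(\xi-\varepsilon e_0^Tu)^2+\tfrac1{32}\|u\|^2.\tag{4}$$

This quadratic form is positive definite. Since $\sum_ia_i=0$, the origin is a convex combination of all the listed points with positive coefficients. It therefore lies in the relative interior of $\mathcal F$.

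Along an arc, the coordinate $\xi$ dominates and the LMO returns $(\pm1,0)$. At the end of an arc, the clock $u$ dominates and selects the next $a_i$. For $p=1$, the arc length grows once every $m$ arcs. For $p<1$, the term with $\varepsilon$ acts as a threshold: the length grows only when $\beta_kN^2$ is below about $24\varepsilon$.

The full instance has $\mathcal F$ as its optimal face. Finitely many further vertices steer the first iterations into the resonance.

## 4 Convergence analysis

### 4.1 Upper bounds

**Theorem 4.1 (Local rates).** *Let $0<p\le1$ and $c>1$. On every nondegenerate least squares problem over a polytope, every run of AvgFW has $s_k\in\mathcal S(x^*)$ for all large $k$, and*

$$\operatorname{gap}(x_k)=O(1/k),\qquad f(x_k)-f^*=O(k^{-2}+k^{-c}\log k),\qquad\|A(\bar s_k-x_k)\|^2=O(k^{-p}).$$

The proof is in Appendix B. It does not require strong convexity of $f$.

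### 4.2 Lower bounds

**Theorem 4.2 (Resonance).** *Let $0<p\le1$ and $c>1+p/2$. There exist a nondegenerate, strongly convex least squares problem over a polytope, a starting vertex, and a constant $C_0>0$ with the following properties.*

1. *The LMO has a unique solution at every iteration of AvgFW, and $s_k\in\mathcal S(x^*)$ for all large $k$.*
2. *For every sufficiently large $T$, at least half of the integers $k\in[T,2T]$ satisfy*

$$\operatorname{gap}(x_k)\ge\frac{C_0}k,\qquad f(x_k)-f^*\ge\frac{C_0}{k^2},\qquad\|A(\bar s_k-x_k)\|^2\ge\frac{C_0}{k^p}.$$

The proof is in Appendices C and D.

The same lower bounds hold for least squares over an $\ell_1$ ball, if strong convexity is dropped. Let the columns of $B$ be the images under $A$ of the vertices of $\mathcal D$, and minimize

$$\tfrac12\|B\lambda-z\|^2+\tfrac12(\mathbf 1^T\lambda-R)^2\quad\text{subject to }\|\lambda\|_1\le1.$$

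For large $R$, all partial derivatives are negative on the probability simplex. The run from the corresponding vertex then stays in the simplex and reproduces the three quantities above.

## 5 Discussion

On nondegenerate least squares problems, averaging does make the discretization term decay. For $c>2$, the exponent $3p/2$ in the objective error can be raised to $2$, and no further. The worst-case exponents for the error and the gap are then exactly those guaranteed for vanilla FW. In particular, a $k^{-3/2}$ gap bound is false even with a quadratic objective, strong convexity, strict complementarity and an identified face.

Our instances are specially built, and their dimension depends on $p$ and $c$. They are consistent with faster convergence on typical data. The rate for almost every instance, and the rate of the best iterate, remain open.

## References

- F. Alwani and F. Vivaldi. Nonlinear rotations on a lattice. *J. Difference Equ. Appl.*, 2018.
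- M. Arnold and V. Zharnitsky. Pinball dynamics: unlimited energy growth in switching Hamiltonian systems. *Comm. Math. Phys.*, 2015.
- F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- M. Canon and C. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control*, 1968.
- Z. Chen and Y. Sun. Accelerating Frank-Wolfe via averaging step directions. arXiv:2205.11794, 2022.
- Z. Chen and Y. Sun. Reducing discretization error in the Frank-Wolfe method. *AISTATS*, 2023.
- B. Chirikov. A universal instability of many-dimensional oscillator systems. *Phys. Rep.*, 1979.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
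- J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- B. O'Donoghue. Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620, 2026.
- B. O'Donoghue and C. Maddison. Hamiltonian descent for composite objectives. *NeurIPS*, 2019.
- E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.

## A Averaging

For $\alpha\in\{\beta,\gamma\}$, define

$$(\mathcal M_\alpha r)_k=(1-\alpha_k)(\mathcal M_\alpha r)_{k-1}+\alpha_kr_k.$$

Thus $\bar s=\mathcal M_\beta s$ and $x_{k+1}=(\mathcal M_\gamma\mathcal M_\beta s)_k$. We use two consequences of $\beta_k\ge\gamma_k$ and $\prod_{j=1}^k(1-\gamma_j)\asymp k^{-c}$.

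- **(F1)** If $0\le a<c$, both operators map $O(k^{-a})$ sequences to $O(k^{-a})$ sequences. They lose a factor depending only on $a,p,c$.
- **(F2)** If the input $s_k$ is eventually zero, then $\bar s_k=O(k^{-c})$ and $x_k=O(k^{-c}\log k)$.

Call a sequence $r$ *$\eta$-small from $k_0$ on* if

$$\Big\|\sum_{l=k}^{k'}r_l\Big\|\le\eta\beta_k^{-1/2}\qquad\text{whenever }k_0\le k\le k'\le k+1/\beta_k.$$

Such a window has length $O(k)$, so $\beta$ varies on it by a bounded factor.

**Lemma A.1 (Stability).** *Let $c>1+p/2$ and $k_0\ge3$. Suppose that $\mathcal L\delta_k=\Delta_-r_k+r'_k/k$ for $k\ge k_0$, where $r,r'$ are $\eta$-small from $k_0$ on. Then*

$$\|\delta_k\|\le(C\eta+o(1))\beta_k^{-1/2}.$$

*The constant $C$ depends only on $p,c$. The $o(1)$ term depends in addition only on $k_0$ and the sequences up to time $k_0+1$.*

*Proof.* By (F2), solutions of the homogeneous equation are $O(k^{1+p-c}\log k)=o(\beta_k^{-1/2})$. By linearity, we may therefore assume that $r,r'$ vanish before $k_0$ and that $\delta$ starts from zero.

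Suppose first that $\|r_k\|,\|r'_k\|\le\eta\beta_k^{1/2}$. Put $v=\mathcal M_\beta r$. Applying the inverses of the averaging operators verifies the identities

$$
\begin{aligned}
\mathcal M_\beta\Delta_-r&=\Delta_-v+\mathcal M_\beta\Big[\Big(\frac{\beta_{k-1}}{\beta_k}-1\Big)(r_{k-1}-v_{k-2})\Big],\\
\mathcal M_\gamma\Delta_-v&=\gamma v-\mathcal M_\gamma\Big[\frac{c-1}{c+k-1}v_{k-1}\Big].
\end{aligned}
$$

By (F1), $v_k=O(\eta\beta_k^{1/2})$, so both brackets are $O(\eta\beta_k^{1/2}/k)$. Using (F1) again with $a=1+p/2$,

$$h_k\delta_{k+1}=\big(\mathcal M_\gamma\mathcal M_\beta[\Delta_-r+r'/k]\big)_k=O(\eta\beta_k^{1/2}/k).$$

This is the required bound.

In the general case, cut $[k_0,\infty)$ into consecutive windows, the one starting at $k$ having $\lceil1/\beta_k\rceil$ elements. Subtracting window means gives

$$r=\bar r+\Delta_+R,\qquad r'=\bar r'+\Delta_+R',$$

with $\bar r_k,\bar r'_k=O(\eta\beta_k^{1/2})$ and $R_k,R'_k=O(\eta\beta_k^{-1/2})$. Then

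$$\mathcal L(\delta-R)_k=\Delta_-\Big(\bar r_k-b_kR_k+\frac{R'_{k+1}}k\Big)+\frac1k\Big(\bar r'_k-kd_kR_k+\frac{R'_k}{k-1}\Big).$$

By (2) and $1/k=O(\beta_k)$, both parentheses are $O(\eta\beta_k^{1/2})$. The first case applies to $\delta-R$. ∎

## B Upper bounds

*Proof of Theorem 4.1.* The method commutes with the map $x\mapsto A(x-x^*)$, which preserves nondegeneracy. We may thus assume that

$$x^*=0,\qquad f(x)=\tfrac12\|x\|^2+g^Tx,\qquad g^Ts\ge0\ \text{ on }\mathcal D.$$

**Energy.** Let $V(x)=\max_{s\in\mathcal D}[-(x+g)^Ts]\ge0$, and put

$$\mu_k=\frac{\beta_k}{\gamma_{k-1}},\qquad V_k=\mu_kV(x_k),\qquad\vartheta_k=\frac{(1-\gamma_{k-1})\mu_k}{\mu_{k-1}}=1-\frac{c+p-1}k+O(k^{-2}).$$

Substituting the update for $x_k$ into $V(x_k)=-(x_k+g)^Ts_k$ gives

$$V_k\le\vartheta_kV_{k-1}-\beta_k\bar s_{k-1}^Ts_k.\tag{5}$$

The update for $\bar s_k$ gives

$$\tfrac12\|\bar s_k\|^2=(\tfrac12-\beta_k)\|\bar s_{k-1}\|^2+\beta_k\bar s_{k-1}^Ts_k+O(\beta_k^2).$$

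For large $k$ we have $0\le1-\vartheta_k\le\frac32\beta_k$. Hence $E_k=V_k+\frac12\|\bar s_k\|^2$ satisfies

$$E_k\le\vartheta_kE_{k-1}-\tfrac14\beta_k\|\bar s_{k-1}\|^2+O(\beta_k^2).\tag{6}$$

**Identification.** Put $H_k=E_k/\mu_k+\frac14\|x_k\|^2$. By (6) and convexity of the squared norm,

$$H_k\le(1-\gamma_{k-1})H_{k-1}+O(\gamma_{k-1}\beta_k).$$

Thus $x_k\to0$. Since $\mathcal D$ has finitely many vertices, $s_k\in\mathcal S:=\mathcal S(0)$ for all large $k$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal S$, so that $\Pi g=0$. By (F2),

$$(I-\Pi)x_k=O(k^{-c}\log k),\qquad(I-\Pi)\bar s_k=O(k^{-c}).\tag{7}$$

For large $k$, the projected sequences obey the AvgFW recursion for $\frac12\|x\|^2$ on $\mathcal S$. They are bounded, so (5) and (6) apply to them with $g=0$ and with $\mathcal S$ in place of $\mathcal D$.

**Rate within the face.** In this step, all symbols refer to the projected problem. Now $V$ is positively homogeneous and Lipschitz. Nondegeneracy gives $V(x)\ge\varrho\|x\|$ on $\operatorname{span}\mathcal S$ for some $\varrho>0$. We claim that $E_k=O(\beta_k)$.

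For $p=1$, this follows from (6) and $c>1$.

For $p<1$, put $X_k=\mu_kx_k$ and $P_k=X_k+\bar s_k$. Then

$$\Delta_-X_k=\beta_k\bar s_{k-1}-(1-\vartheta_k)X_{k-1},\qquad\Delta_-P_k=\beta_ks_k-(1-\vartheta_k)X_{k-1}.$$

Both differences are $O(\beta_k)$, because $X_k=O(k\beta_k)$. In particular, $X_{k-1}^Ts_k=-V_{k-1}+O(\beta_k)$. Also $-P_{k-1}^TX_{k-1}\le\frac14\|\bar s_{k-1}\|^2$. Expanding the square and using (5),

$$\tfrac12\|P_k\|^2+V_k\le\tfrac12\|P_{k-1}\|^2+(1-\beta_k)V_{k-1}+\tfrac14(1-\vartheta_k)\|\bar s_{k-1}\|^2+O(\beta_k^2).$$

Add (6), and use $1-\vartheta_k=o(\beta_k)$. For $G_k=E_k+V_k+\frac12\|P_k\|^2$ and large $k$, this gives

$$G_k\le G_{k-1}-\tfrac14\beta_kE_{k-1}+O(\beta_k^2).$$

Since $G_k\le4E_k+E_k^2/\varrho^2$, we have $E_k\ge4a\min\{G_k,1\}$ for some $a>0$. As $\beta_k\to0$ and $\sum\beta_k=\infty$, it follows that $G_k\to0$. Eventually, then,

$$G_k\le(1-a\beta_k)G_{k-1}+O(\beta_k^2).$$

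Because $p<1$, this implies $G_k=O(\beta_k)$, which proves the claim.

**Conclusion.** The claim gives $\|\Pi x_k\|=O(\beta_k/\mu_k)=O(1/k)$ and $\|\Pi\bar s_k\|^2=O(\beta_k)$. The gap is Lipschitz on $\mathcal D$ and vanishes at $0$, and

$$f(x_k)-f^*=\tfrac12\|x_k\|^2+g^T(I-\Pi)x_k.$$

Together with (7), these facts give all three bounds. ∎

## C Resonant trajectories

From now on $c>1+p/2$, and $m\ge\max\{100,10c\}$ is even. Constants in $O(\cdot)$ depend only on $p,c$. Constants in $O_m(\cdot)$ may also depend on $m$.

Let $n_0=0$, $N_0=1$ and $n_{i+1}=n_i+N_i$. Call the sequence of arc lengths $(N_i)$ *admissible* if the following hold for all $i\ge1$.

- If $m\nmid i$, then $N_i=N_{i-1}$.
- If $m\mid i$ and $p=1$, then $N_i=N_{i-1}+1$.
- If $m\mid i$ and $p<1$, then $N_i-N_{i-1}\in\{0,1\}$. This difference is $1$ when $\beta_{n_i}N_{i-1}^2\le0.2$, and $0$ when $\beta_{n_i}N_{i-1}^2\ge0.3$.

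Every finite admissible sequence extends to an infinite one. An admissible sequence prescribes atoms in $\mathcal F$, namely $\sigma_0=(1,0)$ and

$$\sigma_k=\begin{cases}((-1)^{i+1},0),&n_i<k<n_{i+1},\\ \big(\tfrac12(N_i-N_{i-1}),a_i\big),&k=n_i,\ i\ge1.\end{cases}$$

For $n_i<k\le n_{i+1}$, write $N=N_i$ and $\tau=(k-n_i)/N$.

**Lemma C.1 (Arc lengths).** *For all large $k$, uniformly over admissible sequences,*

$$N^2\le\frac{3k}m,\qquad\frac1{10M}\le\beta_kN^2\le0.31.\tag{8}$$

*Proof.* Each smaller length is used at least $m$ times, so $k\ge mN(N-1)/2$. This gives the first bound. If $p=1$, then $N^2\sim2k/m$ and $\beta_kN^2\to2c/m$, which gives the others.

Let $p<1$. The condition at the most recent increase implies $\beta_k(N-1)^2<0.3$, which gives the upper bound. Let $j\le i$ be the last multiple of $m$ at which no increase occurred, with $j=0$ if there is none. Then $N_j^2>0.2/\beta_{n_j}$, and

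$$k-n_j\le m\sum_{l=N_j}^Nl\le\frac m2\big((N+1)^2-N_j^2\big).$$

The increments of $1/\beta_k$ tend to zero. Therefore

$$(N+1)^2\ge\frac{0.2}{\beta_{n_j}}+\frac{2(k-n_j)}m\ge\frac{0.2}{\beta_k}-O_m(1),$$

which gives the lower bound. ∎

Define the ideal arc and the ideal clock by

$$Y_k=\tfrac12(-1)^iN^2\tau(1-\tau),\qquad Q_k=N\big((1-\tau)e_i+\tau e_{i+1}-\mathbf 1/q\big).$$

To describe the effect of damping, put

$$Z_k=\sum_{1\le l<k}Y_l,\qquad\zeta_k=\frac{N^3-N}{24},\qquad\Psi_k=Z_k-\zeta_k.$$

An arc of even index has sum $2\zeta_k$, and the next arc is its negative. So $\Psi$ also takes opposite values on the two arcs, and

$$|\Psi_k|\le\zeta_k,\qquad\Big|\sum_{l\le k}\Psi_l\Big|\le N^4,\qquad\Psi_{n_i}=-\zeta_{n_i}\ \text{ for even }i\ge2.\tag{9}$$

Over a cycle of $q$ arcs, the sum of $Q$ is zero if the arc length is constant, and is $O_m(N)$ otherwise. At most $N$ cycles before time $k$ contain an increase. An incomplete cycle contributes $O_m(N^2)$. Hence

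$$\sum_{l\le k}Q_l=O_m(N^2).\tag{10}$$

**Lemma C.2 (Tracking).** *For sufficiently large $m$, there is $K$ with the following property. Feed the atoms $\sigma_k$ of any admissible sequence into the two averaging updates of AvgFW. Then*

$$\|y_k-(Y_k-\beta_k\Psi_k,\;Q_k)\|\le10^{-4}N\qquad\text{for all }k\ge K.$$

*Proof.* Put $J_{n_i}=(N_i-N_{i-1})(e_i-\mathbf 1/q)$, and $J_k=0$ at all other times. For $n_i\le k<n_{i+1}$ we have $\Delta_+Q_k-J_k=e_{i+1}-e_i$. Increases occur only at even $i$, so

$$\sigma_k=\Delta_-\big(\Delta_+Y_k,\;\Delta_+Q_k-J_k\big)\qquad(k\ge2).$$

Let $\tilde y_k=(Y_k-b_k\Psi_k,Q_k)$. We use the identities

$$\Delta_+\Psi_k=Y_k-\Delta_+\zeta_k,\qquad d_kY_k=\Delta_-(d_kZ_{k+1})-(\Delta_-d_k)Z_k.$$

With (1), they give $\mathcal L(\tilde y-y)_k=\Delta_-r_k+r'_k/k$, where

$$
\begin{aligned}
r_k&=\big(b_k\Delta_+\zeta_k-(\Delta_+b_k)\Psi_{k+1}-b_k^2\Psi_k+d_kZ_{k+1},\;\;J_k+b_kQ_k\big),\\
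r'_k&=\big(-k(\Delta_-d_k)Z_k-kd_kb_k\Psi_k,\;\;kd_kQ_k\big).
\end{aligned}
$$

We bound the sum of each term over a window $[k,k']$ with $k'\le k+1/\beta_k$, using (2) and (8).

*Small terms.* Each of $(\Delta_+b_k)\Psi_{k+1}$, $d_kZ_{k+1}$ and $k(\Delta_-d_k)Z_k$ is

$$O(\beta_kN^3/k)=O(\beta_kN/m)=O(\beta_k^{1/2}/m).$$

Their window sums are $O(\beta_k^{-1/2}/m)$.

*Oscillating terms.* The coefficients $b_k^2$ and $kd_kb_k$ of $\Psi_k$ have size and total variation $O(\beta_k^2)$ on the window. The coefficients $b_k$ and $kd_k$ of $Q_k$ have size and total variation $O(\beta_k)$. Summation by parts with (9) and (10) bounds all four window sums by $O_m(1)$.

*Jumps.* A nonzero value of $b_k\Delta_+\zeta_k$ is $O(\beta_kN^2)$, and the next one comes at least $mN$ steps later. Apart from the last jump, which is $O(1)$, the cost per step is thus $O(\beta_kN/m)=O(\beta_k^{1/2}/m)$. The window sum is $O(1+\beta_k^{-1/2}/m)$.

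The jumps $J$ involve only the $M$ basis vectors $e_i$ with $m\mid i$. Each of them occurs at most $1+1/(\beta_kqN)$ times in the window. Subtracting the coordinate mean does not increase the norm, so the window sum of $J$ has norm at most

$$\sqrt M\Big(1+\frac1{\beta_kqN}\Big)\le\sqrt M+\frac{\sqrt{10}}m\beta_k^{-1/2}.$$

Thus $r$ and $r'$ are $O(1/m)$-small from some time $k_0$ on, where $k_0$ does not depend on the admissible sequence. There are finitely many admissible histories up to time $k_0+1$, so the $o(1)$ term in Lemma A.1 is uniform. For large $k$, that lemma and (8) give

$$\|y_k-\tilde y_k\|=O(\beta_k^{-1/2}/m)=O(N\sqrt M/m)=O(N/\sqrt m).$$

Finally, $(b_k-\beta_k)\Psi_k=O(N^3/k)=O(N/m)$. Choose $m$ large, and then $K$ large. ∎

## D Lower bounds

We first show that any finite initial history can be forced within the class of least squares problems.

**Lemma D.1 (Initialization).** *Given $\sigma_0,\dots,\sigma_{K-1}\in\mathcal F$, there are a nondegenerate, strongly convex least squares problem in variables $(x,w)$ and a starting vertex with the following properties.*

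1. *The minimizer is the origin, and the optimal face is $\mathcal F\times\{0\}$.*
2. *For $k<K$, the LMO solution is unique and has first component $\sigma_k$.*
3. *For $k\ge K$, the LMO solutions are the points $(s,0)$ with $s\in\operatorname{argmin}_{s\in\mathcal F}\nabla f_0(x_k)^Ts$.*
4. *The gap, the error and the discretization term are at least those of the first component for $f_0$ on $\mathcal F$.*

*Proof.* Let $w=(w_{-1},\dots,w_{K-1})$, with basis vectors $e'_i$. Let $\mathcal D$ be the convex hull of $\mathcal F\times\{0\}$, the starting point $(0,e'_{-1})$, and the points $(\sigma_i,e'_i)$ for $0\le i<K$.

Consider the intended run, in which the atoms have second components $e'_0,\dots,e'_{K-1},0,0,\dots$. Since $\gamma_0=1$, we have $w_{-1}=0$ after time zero. There is $R\ge1$ such that, at every time $k$,

$$0<w_i\le Rw_j\qquad\text{for }0\le i,j<\min\{k,K\}.$$

Indeed, choose $R$ so that this holds for the iterates up to time $K$ and for $\bar s_{K-1}$. Later updates only take nonnegative combinations of vectors that satisfy these inequalities.

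Put $\Lambda=KR+1$ and $\ell_i(w)=\Lambda w_i-\sum_{j<i}w_j$ for $0\le i<K$. Along the intended run, $\ell_i=-1$ at times $k\le i$, and $w_i\le\ell_i\le\Lambda w_i$ at times $k>i$. Define $f=f_0(x)+f_1(w)$, where

$$f_1(w)=\frac{\lambda_{-1}}2(w_{-1}+1)^2+\sum_{i=0}^{K-1}\Big(\frac{\lambda_i}2\ell_i(w)^2+w_i\Big),\qquad\lambda_i>0.$$

The linear forms are triangular, so $f$ is a strongly convex quadratic. It is therefore a least squares objective up to a constant. For $i\ge0$,

$$\partial_if_1=1+\Lambda\lambda_i\ell_i-\sum_{j>i}\lambda_j\ell_j.$$

Choose $\lambda_{K-1},\dots,\lambda_0,\lambda_{-1}$ in this order, subject to three requirements.

- Take $\lambda_i\ge R\sum_{j>i}\lambda_j$ for $i\ge0$. Then $\partial_if_1\ge1$ at all times $k>i$.
- Take $\lambda_{-1}\ge1+\Lambda\sum_{j\ge0}\lambda_j$. Then $\partial_{-1}f_1\ge1$ at all times.
- At time $k<K$, we have $\partial_kf_1=1-\Lambda\lambda_k+\sum_{j>k}\lambda_j$. By the first two requirements, the LMO objective at every other vertex has a lower bound that involves only those $\lambda_j$ with $j>k$. Take $\lambda_k$ so large that $(\sigma_k,e'_k)$ is the unique solution.

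By induction, the run is the intended one. For $k\ge K$, all partial derivatives of $f_1$ are positive and all first components lie in $\mathcal F$. This proves properties 2 and 3.

All entries of $\nabla f_1(0)$ are positive, which proves property 1. By convexity, it also gives $f_1(w)\ge f_1(0)$ and $\nabla f_1(w)^Tw\ge0$ for $w\ge0$. Since $f$ is separable, property 4 follows. ∎

*Proof of Theorem 4.2.* Fix $m$ and $K$ as in Lemma C.2. Increase $K$ so that (8), $N\ge100$ and $\beta_k\le10^{-3}$ hold for $k\ge K$. Write

$$y_k=(\xi_k,u_k),\qquad\phi_k=\xi_k-\varepsilon e_0^Tu_k.$$

Over all admissible sequences and all times, $y_k$ takes countably many values, none of which depends on $\varepsilon$. Choose $\varepsilon\in[0.0099,0.01]$ so that $\phi_k\ne0$ whenever $e_0^Tu_k\ne0$.

Use Lemma D.1 to force the first $K$ atoms of some admissible sequence. We show by induction that every later LMO solution is unique and continues the sequence admissibly.

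Suppose the atoms before time $k\ge K$ come from an admissible sequence. They determine $y_k$, so Lemma C.2 applies. With (8) and (9), it gives

$$|\phi_k-Y_k|\le\Big(\frac{0.31}{24}+0.01+0.0002\Big)N\le\frac N{40}.\tag{11}$$

By (4), the LMO minimizes the following score over the points $(\alpha,a)$ that generate $\mathcal F$:

$$\phi_k(\alpha-\varepsilon e_0^Ta)+\tfrac1{16}a^Tu_k.\tag{12}$$

**Inside an arc.** Let $n_i<k<n_{i+1}$. Then $|Y_k|\ge(N-1)/2$, so $\phi_k$ has sign $(-1)^i$ and $|\phi_k|\ge0.47N$. The point $((-1)^{i+1},0)$ scores $-|\phi_k|$, and its negative scores $|\phi_k|$. Every other point scores at least

$$-0.52|\phi_k|-0.13N>-|\phi_k|.$$

The unique solution is therefore $\sigma_k$.

**At the end of an arc.** Let $k=n_i$, so that $N=N_{i-1}$, $Y_k=0$ and $Q_k=N(e_i-\mathbf 1/q)$. By (11), the first term of (12) is at most $N/40$ in absolute value. We have $a_i^Te_i=-2$, while $a_l^Te_i\ge0$ for $l\not\equiv i\pmod q$, and $a_l^T\mathbf 1=0$ for all $l$. So the second term is at most $-0.12N$ if $a=a_i$, and at least $-0.01N$ otherwise. Every solution therefore has clock component $a_i$.

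If $p=1$ or $m\nmid i$, there is only one such generating point, and it is the prescribed atom.

Otherwise $q=m$ and $e_i=e_0$, and the candidates are $(0,a_i)$ and $(\frac12,a_i)$. Here $e_0^Tu_k>0$, so $\phi_k\ne0$. The second candidate is the unique solution if $\phi_k<0$, and the first is if $\phi_k>0$. By (9) and Lemma C.2,

$$\Big|\frac{\phi_k}N-\Big(\frac{\beta_kN^2}{24}-0.01\Big)\Big|\le0.001.$$

Thus $\beta_kN^2\le0.2$ forces the arc length to increase, and $\beta_kN^2\ge0.3$ forces it to stay the same. The continuation is admissible, which completes the induction and proves property 1.

**The rates.** Consider the times with $\tau\in[0.1,0.4]\cup[0.6,0.9]$. Since $N=o(k)$, their proportion in $[T,2T]$ tends to $0.6$. At these times, (11) gives

$$|\phi_k|\ge0.04N^2,\qquad|\phi_{k+1}-\phi_k|\ge N/20-1.$$

By (8), $N^2\ge1/(10M\beta_k)$. Test the gap at the points $(\pm1,0)$, and use (4) and property 4 of Lemma D.1. This gives

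$$\operatorname{gap}(x_k)\ge h_{k-1}|\phi_k|=\Omega(1/k),\qquad f(x_k)-f^*\ge\tfrac12h_{k-1}^2\phi_k^2=\Omega(1/k^2).$$

Finally, $\bar s_k-x_k=(x_{k+1}-x_k)/\gamma_k$, so

$$\|A(\bar s_k-x_k)\|\ge\frac{|h_k\phi_{k+1}-h_{k-1}\phi_k|}{\gamma_k}\ge\beta_k\big(|\phi_{k+1}-\phi_k|-O(N^2/k)\big)=\Omega(\beta_k^{1/2}).$$

This proves property 2. ∎
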